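# What does the maximum likelihood estimator of a high-dimensional Ornstein-Uhlenbeck drift estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a $d$-dimensional Ornstein-Uhlenbeck process is observed continuously on $[0,T]$, the maximum likelihood estimator (MLE) of its drift $A$ exists however large $d/T$ is. We determine its bias and its quadratic risk uniformly in $d/T$, with no assumption of sparsity or symmetry. As long as $d\ll T^2$, the entries of the MLE concentrate around those of a deterministic matrix, which differs from $A$ unless $d\ll T$. For $T\ll d\ll T^2$, the antisymmetric part of the MLE converges entrywise to exactly twice that of $A$, and the symmetric part can contain links that $A$ does not have. For $d\gg T$, the Frobenius risk is equivalent to $12d^3/T^2$, whatever the drift. As a consequence, the Adaptive Lasso with MLE weights selects the right support when $d\ll T$, but can fail for every penalization level when $d\gg T$.

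## 1 Introduction

Gaïffas and Matulewicz [GM17] study the estimation of a sparse Ornstein-Uhlenbeck drift by the Lasso and the Adaptive Lasso. The MLE has two roles in their work: it is the benchmark, and it supplies the weights of the Adaptive Lasso. They point out that the empirical covariance of a continuous trajectory is almost surely invertible. The MLE is therefore defined for all $d$ and $T$, unlike least squares in linear regression. Their experiments use it when $d/T$ is far from small, whereas their theory of the Adaptive Lasso keeps $d$ fixed.

This raises a simple question. Which matrix does the MLE estimate when $d$ is comparable to $T$, or much larger?

One might expect the answer to be pure noise. In fact the noise in each entry is of order $\sqrt{d+T}/T$, which vanishes until $d$ reaches $T^2$. The main effect of the dimension is a systematic distortion. The diagonal is shifted, and weak interactions are multiplied by a factor that increases from $1$ to $2$ with $d/T$. Two coordinates driven by a common source appear to interact, although the source is observed and included in the fit.

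### 1.1 Related work

The results of [GM17] were sharpened and extended in [CMP20, DS24, DJ26]. These papers analyze penalized estimators. For unpenalized least squares in linear systems, the bounds of [SMT+18, SR19, ZT26] apply once the trajectory is long compared with the dimension.

The bias of order $1/T$ in fixed dimension is classical [NP88, Yu12]. For unit-root autoregressions, [AHT99] found that the bias is scalar and grows in proportion to the dimension. When dimension and sample size are proportional, limiting spectra are known for sample covariances of linear processes [LAP15] and for cointegration statistics [OW18, BG22]. Recent work treats time series regression in this regime [LT26] and the inference of stability in large systems [CHM+26]. To our knowledge, none of these works identifies the entrywise limit or the risk of the MLE for a general drift once $d/T$ is not small. The closest result in spirit is the inflation of the logistic MLE found by Sur and Candès [SC19].

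Several of our tools are borrowed:

- Equation (2.1) has the form known for sample covariances with independent, non-identically distributed columns [WCDS12].
- Combining Gaussian integration by parts with the Poincaré inequality is standard in random matrix theory [PS11].
- The splitting of frequencies in Lemma 3 follows [HKN+21].
- The last step for the Adaptive Lasso is the irrepresentability argument of [Zou06, ZY06].

Two difficulties are specific to our problem. The regressors depend on the noise, and their Gram matrix becomes ill-conditioned as $d/T$ grows.

### 1.2 The model, main assumptions and tools

We observe on $[0,T]$ the solution of
$$dX_t=-AX_t\,dt+dW_t,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. We fix $L\ge1$ and assume the following throughout.

**(H1)** $\|A\|\le L$, and $\|e^{-tA}\|\le Le^{-t/L}$ for all $t\ge0$.

**(H2)** The process is stationary.

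Assumption (H1) is a quantitative form of stability. It allows dense and non-diagonalizable drifts. The stationary covariance $C_\infty$ solves $AC_\infty+C_\infty A^\top=I$. The MLE is
$$\widehat A=-\Big(\frac1T\int_0^TdX_t\,X_t^\top\Big)\widehat C_T^{-1},\qquad \widehat C_T=\frac1T\int_0^TX_tX_t^\top dt .$$
Our results are expressed through the transfer function and the spectral density,
$$k(\omega)=(A+i\omega I)^{-1},\qquad f=kk^*,\qquad \mathbb E X_tX_r^\top=\frac1{2\pi}\int e^{i\omega(t-r)}f(\omega)\,d\omega .$$

**Notation.** We set
$$\kappa=d/T,\qquad \varepsilon=\sqrt{d+T}/T .$$
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Real and imaginary parts are taken entrywise. Symmetric matrices are compared in the Loewner order. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, and $O(\cdot)$ refers to the operator norm for matrices. Frequency integrals are over $\mathbb R$.

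### 1.3 Main results and organization of the paper

Section 2 gives the bias and the risk of the MLE for every ratio $d/T$, in Theorems 1 and 2. Section 3 makes them explicit; Theorem 3 contains the doubling of the antisymmetric part. Section 4 treats the Adaptive Lasso. Section 5 lists open questions, and Section 6 contains the proofs.

## 2 Non-asymptotic bias and risk of the MLE

Define a positive definite matrix $\bar C$ and an even function $w$ with values in $(0,1)$ by
$$\bar C=\frac1{2\pi}\int wf\,d\omega,\qquad w(\omega)=\frac1{1+T^{-1}\operatorname{tr}\big(f(\omega)\bar C^{-1}\big)}. \tag{2.1}$$
Then set
$$\bar A=A+\bar\Pi\,\bar C^{-1},\qquad \bar\Pi=\frac1{2\pi}\int(1-w)\,k^*\,d\omega. \tag{2.2}$$
Finally, let $V$ be the symmetric solution of the linear equation
$$\bar CV\bar C=\frac1{2\pi}\int w^2\Big(\sigma+\frac{\operatorname{tr}(fV)}T\Big)f\,d\omega,\qquad \sigma(\omega)=\frac1d\big\|(\bar A+i\omega I)k(\omega)\big\|_F^2 . \tag{2.3}$$
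All these matrices are real. Existence and uniqueness are proved in Lemma 1.

**Theorem 1.** *For every $q\ge2$ there are constants $c$ and $T_0$, depending only on $L$ and $q$, with the following property. For all $d\ge1$, $T\ge T_0$ and unit vectors $x,y$,*
$$\|\mathbb E\widehat A-\bar A\|\le c\,\varepsilon^2,\qquad \big(\mathbb E|x^\top(\widehat A-\bar A)y|^q\big)^{1/q}\le c\,(\varepsilon+\varepsilon^2).$$

The proof is in Section 6.5. It shows that $1-w(\omega)$ measures how well a linear combination of the $d$ observed paths reproduces frequency $\omega$. Low frequencies are interpolated, so they carry little weight in the likelihood equations. This reweighting is not causal, and it correlates the noise with the future of the process. The matrix $\bar\Pi$ measures that correlation.

**Theorem 2.** *There is $T_0=T_0(L)$ such that, for all $d\ge1$ and $T\ge T_0$,*
$$\mathbb E\|\widehat A-\bar A\|_F^2=\kappa\operatorname{tr}V\,\big(1+O(d^{-1}+T^{-1})\big),$$
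$$\mathbb E\|\widehat A-A\|_F^2=\big(\|\bar A-A\|_F^2+\kappa\operatorname{tr}V\big)\big(1+O(d^{-1}+T^{-1})\big).$$

The proof is in Section 6.6. As $\kappa\to0$, the triple $(\bar C,\bar A,V)$ approaches $(C_\infty,A,C_\infty^{-1})$. We then recover the risk $\frac dT\operatorname{tr}C_\infty^{-1}$ predicted by classical asymptotic normality.

## 3 Explicit forms of the bias

Let $\bar f=d^{-1}\operatorname{tr}f$ be the average spectral density of the coordinates, and define
$$M=(A-A^\top)+\frac1\pi\int\Big(I-\frac{\operatorname{Re}f(\omega)}{\bar f(\omega)}\Big)d\omega . \tag{3.1}$$
The integral converges absolutely. It is a symmetric matrix with zero trace and norm $O(1)$.

**Theorem 3.** *If $d\ge T$, then*
$$\bar A=2\kappa I+M+O(1/\kappa),\qquad \bar C^{-1}=4\kappa I+O(1),\qquad V=8\kappa I+O(1).$$

**Corollary 1.** *Let $T\to\infty$ and $d/T\to\infty$. Then*
$$\mathbb E\|\widehat A-A\|_F^2\sim 12\,d^3/T^2 .$$
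*If moreover $d\le T^{2-\rho}$ for some fixed $\rho>0$, then in probability*
$$\max_{i,j}\big|(\widehat A-2\kappa I-M)^{ij}\big|\to0,\qquad \max_{i,j}\big|(\widehat A^{ij}-\widehat A^{ji})-2(A^{ij}-A^{ji})\big|\to0 .$$

The factor $2$ does not depend on the drift. One third of the risk comes from the diagonal shift, and two thirds from fluctuations. The mean square of an entry of $\widehat A-\bar A$ is on average equivalent to $8d/T^2$, so concentration stops at $d\asymp T^2$. The usual variance estimate $(T\widehat C_T)^{-1}$ has mean $(4d/T^2)(I+o(1))$ by Lemma 4. It is therefore too small by a factor $2$.

The transition between the two regimes is explicit when the interactions are weak, or involve a small fraction of the coordinates. Write
$$A=aI+E,\qquad a=\frac{\operatorname{tr}A}d,\qquad \eta=\frac{\|E\|_F^2}d,\qquad \beta=\kappa+\sqrt{a^2+\kappa^2}.$$

**Corollary 2.**

1. *Let $C_\beta=C_\infty-\kappa(A+\beta I)^{-1}C_\infty-\kappa C_\infty(A^\top+\beta I)^{-1}$. Then*
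$$\bar A=A+\kappa(A^\top+\beta I)^{-1}C_\beta^{-1}+O\big((1+\kappa)\eta\big).$$
*For $\kappa\le\kappa_0$, with a constant that may also depend on $\kappa_0$,*
$$\bar A=\beta I+\frac{2\beta}{a+\beta}E+O(\|E\|^2).$$
2. *If $E=0$, then $\bar A=\beta I$ and $V=2\beta^2(a^2+\kappa^2)^{-1/2}I$.*
3. *We have $M=M_a+O(\eta)$, where $M_a=2(A^2-a^2I)C_\infty$. This distortion is inverted by*
$$A=\tfrac12\Big(M_a+\big(M_aM_a^\top+4a^2I\big)^{1/2}\Big).$$

Theorem 3 and both corollaries are proved in Section 6.7. For $a=1$, the formulas give the following values.

| $d/T$ | $0$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| Diagonal $\beta$ | 1 | 1.10 | 2.41 | 20.05 |
| Factor on weak interactions | 1 | 1.05 | 1.41 | 1.90 |
| Risk divided by the classical $2d^2/T$ | 1 | 1.27 | 5.12 | 58.1 |

## 4 Asymptotic selection properties of the Adaptive Lasso

For $\lambda,\gamma>0$, the Adaptive Lasso of [GM17] is the matrix $\widehat A_\lambda$ that minimizes
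$$B\mapsto\frac1T\int_0^T(BX_t)^\top dX_t+\frac1{2T}\int_0^T|BX_t|^2dt+\lambda\sum_{i,j}\frac{|B^{ij}|}{|\widehat A^{ij}|^{\gamma}} .$$
Theorem 4 of [GM17] shows that it recovers the support of $A$ when $d$ is fixed.

**Theorem 4.** *Fix $\gamma>0$ and let $T\to\infty$.*

1. *Suppose $d/T\to0$. Suppose also that $A$ has a bounded number of non-zero entries per row, and that these entries are bounded away from zero. Then for $\lambda=T^{-1/4}$,*
$$\mathbb P[\operatorname{supp}\widehat A_\lambda=\operatorname{supp}A]\to1 .$$
2. *Suppose $d/T\to\infty$ and $d/T^2\to0$. Let $A$ be block diagonal, with $\lfloor\sqrt d\rfloor$ blocks*
$$\begin{pmatrix}1&0&1\\0&1&3\\0&0&1\end{pmatrix}$$
*followed by an identity block. Then*
$$\mathbb P[\exists\lambda>0:\operatorname{supp}\widehat A_\lambda=\operatorname{supp}A]\to0 .$$

The proof is in Section 6.8. In each block, the third coordinate drives the other two. The MLE of the true link $A^{13}=1$ converges to $2$, while the MLE of the absent link $A^{12}=0$ converges to $-3$. The absent link therefore receives the smaller penalty.

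## 5 Conclusion

The MLE has three regimes. It estimates $A$ when $d\ll T$. It estimates a distorted matrix when $T\lesssim d\ll T^2$. Beyond that, its entries no longer concentrate.

We have not proved a central limit theorem for the entries around $\bar A$, which would be needed for confidence intervals. We have also not treated discrete observations. The distortion involves frequencies up to order $d/T$, so we expect the same limits when the time step is small enough compared with $T/d$.

## 6 Proofs

### 6.1 Conventions and Gaussian tools

Set
$$b=1+\kappa,\qquad n=d+T=bT,\qquad f_0=\frac1{1+\omega^2},\qquad p=1+b^2f_0 .$$
Then $\varepsilon^2=b/T=b^2/n$, and $\int f_0/p\asymp\int f_0/p^2\asymp1/b$.

We write $\xi\prec u$, or $\xi=O_\prec(u)$, if $\|\xi\|_{L^q}\le c(L,q)\,u$ for every $q$ and all $T\ge T_0(L,q)$. These bounds are uniform in all deterministic parameters. They can be multiplied by Hölder's inequality, and integrated against deterministic measures by Minkowski's inequality.

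**Separation of variables.** By (H1), $\|k\|\lesssim f_0^{1/2}$ and $f\asymp f_0I$. The rectangle $[\frac1{2L},2L]+i[-2L,2L]$ contains the spectrum of $A$, and $\|(zI-A)^{-1}\|\le2L^2$ on its boundary. On that boundary, set $\mu(dz)=(2\pi i)^{-1}(zI-A)^{-1}dz$. Cauchy's formula gives
$$e^{-tA}=\int e^{-tz}\mu(dz),\qquad k(\omega)=\int\frac{\mu(dz)}{z+i\omega},\qquad f(\omega)=\int s_\zeta(\omega)\,\nu(d\zeta). \tag{6.1}$$
The third formula is the product of the second with its adjoint. The functions $s_\zeta$ are scalar, normalized so that $|s_\zeta|\le f_0$. The matrix measures $\mu$ and $\nu$ have total variation $O(1)$ in operator norm.

**Operators on $L^2=L^2[0,T]$.** For a bounded function $\psi$, let $\mathcal T(\psi)$ be the Fourier multiplier $\psi$ compressed to $L^2$. If $\psi$ is integrable, then $\operatorname{tr}\mathcal T(\psi)=\frac T{2\pi}\int\psi$. For $\psi_1,\psi_2\ge0$, the Cauchy-Schwarz inequality gives
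$$|\psi|^2\le\psi_1\psi_2\ \Longrightarrow\ \mathcal T(\psi)=\mathcal T(\psi_1)^{1/2}\,\mathsf B_0\,\mathcal T(\psi_2)^{1/2}\ \text{ with }\|\mathsf B_0\|\le1. \tag{6.2}$$
Put $\mathsf K=\mathcal T(f_0)$ and $\mathsf N=\mathcal T(p)^{1/2}=(I+b^2\mathsf K)^{1/2}$. For a positive operator $\mathsf F$, (6.2) implies
$$|\operatorname{tr}(\mathsf F\mathcal T(\psi))|\le\sup(|\psi|/f_0)\,\operatorname{tr}(\mathsf{FK}).$$

We view $X$ as the operator $\varphi\mapsto\int_0^TX_t\varphi(t)dt$ from $L^2$ to $\mathbb R^d$, and set
$$U=(XX^*)^{-1}=(T\widehat C_T)^{-1},\qquad Y=X^*U,\qquad P=YX,\qquad P^\perp=I-P .$$
Thus $P$ is the orthogonal projection on the span of the coordinate paths, $XY=I$ and $Y^*Y=U$.

**Gaussian calculus.** We realize $X_t=\int_{-\infty}^te^{-(t-r)A}dW_r$. Let $\tilde X$ be an independent copy, and let $\tilde{\mathbb E}$ denote expectation over it. A dot denotes the derivative with respect to $X$ in the direction $\tilde X$:
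$$\dot Y=P^\perp\tilde X^*U-Y\tilde XY,\qquad \dot U=-U\tilde XY-Y^*\tilde X^*U,\qquad \dot P=Y\tilde XP^\perp+P^\perp\tilde X^*Y^*. \tag{6.3}$$
Let $D$ be the Malliavin derivative, so that $\|DF\|^2=\tilde{\mathbb E}|\dot F|^2$. Let $\delta$ be the Skorokhod integral. We use the following standard facts, see [Nua06, Chapter 1].

- Integration by parts: $\mathbb E[\ell(X)F]=\mathbb E\tilde{\mathbb E}[\ell(\tilde X)\dot F]$ for linear $\ell$.
- Poincaré's inequality: $\|F-\mathbb EF\|_{L^q}\le c_q\|DF\|_{L^q}$.
- The integral $\delta(u)$ is centered and extends the Itô integral. It satisfies $F\delta(u)=\delta(Fu)+\langle DF,u\rangle$.
- Meyer's inequality: $\|\delta(u)\|_{L^q}\le c_q(\|u\|_{L^q}+\|Du\|_{L^q})$, with the Hilbert-Schmidt norm on $Du$.
- The isometry $\mathbb E\delta(u)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}(Du\circ Du)$.

These facts apply to $U$, $Y$ and $P$. Indeed $XX^*$ is a polynomial functional, and Lemma 3 bounds the moments of its inverse.

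**Lemma 0.** *Write $\phi[\Omega]=\operatorname{tr}(\Omega^\top f)$, so that $\tilde{\mathbb E}\tilde X^*\Omega\tilde X=\mathcal T(\phi[\Omega])$.*

*(a) For $\mathsf G:\mathbb R^d\to L^2$, we have $\tilde{\mathbb E}|\operatorname{tr}(\tilde X\mathsf G)|^2\asymp\|\mathsf K^{1/2}\mathsf G\|_F^2$. Consequently $\tilde{\mathbb E}\|\mathsf F\tilde X\mathsf G\|_F^2\lesssim\|\mathsf F\|_F^2\|\mathsf K^{1/2}\mathsf G\|_F^2$ whenever the product is defined.*

*(b) For $\mathsf F,\mathsf G:\mathbb R^d\to L^2$, the quantity $\mathfrak c(\mathsf F,\mathsf G)=\tilde{\mathbb E}\operatorname{tr}(\tilde X\mathsf F\tilde X\mathsf G)$ satisfies*
$$|\mathfrak c(\mathsf F,\mathsf G)|\lesssim\operatorname{rank}(\mathsf G)\,\|\mathsf K^{1/2}\mathsf F\|\,\|\mathsf K^{1/2}\mathsf G\| .$$

*(c) For $\Omega\ge0$ and a bounded function $g$,*
$$\mathcal T(\phi[\Omega]g)-\mathcal T(\phi[\Omega])\mathcal T(g)=\mathsf K^{1/2}\mathsf E\quad\text{with}\quad\|\mathsf E\|_1\lesssim\|g\|_\infty\operatorname{tr}\Omega .$$

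*Proof.* Part (a) follows from $f\asymp f_0I$ and Plancherel's formula.

For (b), Equation (6.1) gives $\mathfrak c(\mathsf F,\mathsf G)=\int\operatorname{tr}(\nu(d\zeta)\,\mathsf F^*\mathcal T(s_\zeta)\mathsf G)$. Now apply (6.2).

For (c), let $\chi$ be multiplication by $\mathbf 1_{[0,T]}$ on $L^2(\mathbb R)$. The difference equals $\chi\,\phi[\Omega]\,(1-\chi)\,g\,\chi$, where the symbols act as Fourier multipliers. For $t\in[0,T]$ and $r\notin[0,T]$, the kernel of $\chi\phi[\Omega](1-\chi)$ is
$$\operatorname{tr}(\Omega e^{-|t-r|A}C_\infty)=\int e^{-z|t-r|}\operatorname{tr}(\Omega\,\mu(dz)C_\infty).$$
The exponential factors as $e^{-zt}e^{zr}$ for $r<0$, and as $e^{-z(T-t)}e^{-z(r-T)}$ for $r>T$. The operator is thus a mixture of rank-one operators, of total mass $O(\operatorname{tr}\Omega)$.

The factors in $r$ have bounded $L^2$ norm. The factors in $t$ are restrictions of functions $h$ with bounded $H^1(\mathbb R)$ norm. Since $|\langle h,\varphi\rangle|\le\|h\|_{H^1}\|\mathsf K^{1/2}\varphi\|$, each such restriction is the image under $\mathsf K^{1/2}$ of a vector of norm $O(1)$. ∎

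### 6.2 The deterministic equations

For $\Sigma>0$, put $w_\Sigma=(1+T^{-1}\phi[\Sigma^{-1}])^{-1}$ and $\Phi(\Sigma)=\frac1{2\pi}\int w_\Sigma f$.

**Lemma 1.**

*(a) The map $\Phi$ has a unique fixed point $\bar C$. It satisfies $\bar C\asymp I/b$, $w\asymp1/p$ and $\|\bar A-A\|\lesssim\kappa$.*

*(b) If $\Sigma\asymp I/b$ and $\|\Phi(\Sigma)-\Sigma\|\le u/b$, then $\|\Sigma-\bar C\|\lesssim u/b$ and $|w_\Sigma-w|\lesssim u\,w(1-w)$.*

*(c) Let $\mathcal L(V)=\bar C^{-1}\big(\frac1{2\pi T}\int w^2\phi[V]f\big)\bar C^{-1}$. On symmetric matrices with the operator norm, $\mathrm{Id}-\mathcal L$ has an inverse of norm $O(1)$. Equation (2.3) has a unique solution, $V\asymp bI$, and $\sigma\lesssim p$.*

*Proof.* The map $\Phi$ is continuous and increasing, and for $\lambda>0$
$$\lambda\Phi(\Sigma)-\Phi(\lambda\Sigma)=\frac{\lambda-1}{2\pi}\int w_\Sigma w_{\lambda\Sigma}f. \tag{6.4}$$

(a) We have $\Phi(mI)\asymp(1+\kappa/m)^{-1/2}I$ and $1+\kappa b\asymp b^2$. Take $m=\theta/b$. Then $\Phi(mI)\ge mI$ for a small constant $\theta$, and $\Phi(mI)\le mI$ for a large one. Monotone iteration gives a fixed point $\bar C\asymp I/b$, and hence $w\asymp1/p$.

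Let $\Sigma_1,\Sigma_2$ be two fixed points, and let $\lambda$ be minimal with $\Sigma_1\le\lambda\Sigma_2$. If $\lambda>1$, then (6.4) gives $\Sigma_1\le\Phi(\lambda\Sigma_2)<\lambda\Sigma_2$, a contradiction. Uniqueness follows by symmetry.

Since $w$ is even, only $\operatorname{Re}k=k(\omega)Ak(-\omega)=O(f_0)$ contributes to $\bar\Pi$. Also $1-w\lesssim\min(1,\kappa b)$. Therefore $\|\bar\Pi\bar C^{-1}\|\lesssim b\min(1,\kappa b)\lesssim\kappa$.

(b) We may assume that $u$ is small. For $\lambda\in[\frac12,2]$, the integral in (6.4) is $\asymp I/b$. So for $\lambda_\pm=1\pm cu$ with $c$ large enough,
$$\Phi(\lambda_+\Sigma)\le\lambda_+\Sigma,\qquad \Phi(\lambda_-\Sigma)\ge\lambda_-\Sigma .$$
The fixed point thus lies between $\lambda_-\Sigma$ and $\lambda_+\Sigma$. Both claims follow.

(c) The map $\mathcal L$ preserves positivity, and for some $c=c(L)>0$
$$\mathcal L(\bar C^{-1})=\bar C^{-1}\Big(\frac1{2\pi}\int w(1-w)f\Big)\bar C^{-1}\le(1-c)\bar C^{-1}.$$
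Hence the Neumann series of $\mathcal L$ converges, with norm $O(1)$.

The function $\sigma=d^{-1}\|I+(\bar A-A)k\|_F^2$ is $O(p)$. It is at least $1/4$ when $|\omega|/b$ exceeds a large constant. So $\int w^2\sigma f\asymp I/b$, which gives $V\asymp bI$. ∎

### 6.3 The span of the coordinate paths

**Lemma 2.** *Let $Z$ be an $m'\times m$ centered Gaussian matrix with $m'\ge2m$, whose entries have joint covariance $\asymp I$. Then $\|s_{\min}(Z)^{-1}\|_{L^q}\lesssim m'^{-1/2}$ for $q\le m'/8$.*

*Proof.* Let $u>0$ be small. We have $\mathbb P[\|Z\|>\sqrt{m'/u}]\le e^{-cm'/u}$. For a unit vector $\theta$, the bound on the density of $Z\theta$ gives $\mathbb P[|Z\theta|\le2u\sqrt{m'}]\le(c'u)^{m'}$. The unit sphere has a $u^{3/2}$-net with at most $(3u^{-3/2})^m$ points. A union bound gives $\mathbb P[s_{\min}(Z)\le u\sqrt{m'}]\le(c''u)^{m'/4}$. Integrate this tail bound. ∎

**Lemma 3.** *We have $\|\mathsf NY\|\prec\varepsilon$, $\|\mathsf NP^\perp\|\prec1$ and $\operatorname{tr}(\mathsf KP^\perp)\prec\varepsilon^{-2}$. In particular*
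$$\|U\|\prec\varepsilon^2,\qquad\operatorname{tr}U\prec b^2,\qquad\|\mathsf K^{1/2}Y\|\prec\varepsilon/b=n^{-1/2},\qquad\|\mathsf K^{1/2}P^\perp\|\prec1/b .$$

*Proof.* The operator $\mathsf K$ has kernel $\frac12e^{-|t-r|}$. It is the inverse of $1-\partial_t^2$ with Robin boundary conditions. By comparison with Neumann and Dirichlet conditions, its eigenvalues satisfy $\lambda_l\asymp T^2/(T+l)^2$.

Let $\varphi_l$ be the eigenfunctions. Put $z_l=\lambda_l^{-1/2}X\varphi_l$ and $Z_m=(z_1,\dots,z_m)$. By Lemma 0(a), the entries of the $z_l$ have joint covariance $\asymp I$.

For $m=\lceil2n\rceil$ we have $XX^*\ge\lambda_mZ_mZ_m^\top$. Lemma 2 gives $\|Y\|^2=\|U\|\prec b^2/n=\varepsilon^2$. If $b\le10$, this proves the first two claims, because $\|\mathsf N\|\lesssim1$.

If $b>10$, take instead $m=\lfloor d/2\rfloor\asymp n$. For a unit vector $h\in L^2$, let $\theta$ be the solution of minimal norm of the equations $\theta^\top z_l=\langle h,\varphi_l\rangle$, $l\le m$. Set $e=\mathsf K^{1/2}h-X^*\theta$, which is orthogonal to $\varphi_1,\dots,\varphi_m$. Uniformly in $h$,
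$$|\theta|\le s_{\min}(Z_m)^{-1}\prec n^{-1/2},\qquad \|e\|\le\lambda_m^{1/2}+|\theta|\,\big\|(\lambda_l^{1/2}z_l)_{l>m}\big\|\prec1/b .$$
The last step uses Chevet's inequality, after comparison with independent entries:
$$\big\|(\lambda_l^{1/2}z_l)_{l>m}\big\|\prec(d\lambda_m)^{1/2}+\Big(\sum_{l>m}\lambda_l\Big)^{1/2}\lesssim\sqrt n/b .$$
Now $P^\perp\mathsf K^{1/2}h=P^\perp e$ and $Y^*\mathsf K^{1/2}h=\theta+Y^*e$. The first two claims follow.

Finally, $\operatorname{tr}(\mathsf KP^\perp)\le n\|\mathsf K^{1/2}P^\perp\|^2+\sum_{l>n}\lambda_l\prec T/b=\varepsilon^{-2}$. ∎

### 6.4 A deterministic equivalent of the projection

Set $\bar U=(T\bar C)^{-1}$ and
$$H=\tilde{\mathbb E}\tilde XP^\perp\tilde X^*=\int\operatorname{tr}(P^\perp\mathcal T(s_\zeta))\,\nu(d\zeta).$$
With $P(t,r)=X_t^\top UX_r$, set also
$$\Pi=\iint_{0<t<r<T}P(t,r)e^{-(r-t)A^\top}dt\,dr=\int\operatorname{tr}\Big(P\,\mathcal T\Big(\frac1{z+i\omega}\Big)\Big)\mu(dz)^\top .$$

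**Lemma 4.** *For deterministic $\psi$ with $|\psi|\le p$,*
$$\operatorname{tr}(P\mathcal T(\psi))=\frac T{2\pi}\int(1-w)\psi+O_\prec(b). \tag{6.5}$$
*Moreover $\|\mathbb EU-\bar U\|\lesssim\varepsilon^2/T$. For deterministic $\Omega$ with $\|\Omega\|\le1$,*
$$\operatorname{tr}(\Omega(U-\bar U))\prec b\varepsilon^2,\qquad\|H-T\bar C\|\prec1/b,\qquad\|\Pi-T\bar\Pi\|\prec1. \tag{6.6}$$

*Proof.* **Step 1: fluctuations.** Lemma 3 and (6.2) give $\|\mathsf K^{1/2}Y\Omega U\|_F\prec\varepsilon^2$ and
$$\|\mathsf K^{1/2}P^\perp\mathcal T(\psi)Y\|_F\le\|\mathsf K^{1/2}P^\perp\|_F\,\|P^\perp\mathsf N\|\,\|\mathsf NY\|\prec1 .$$
By (6.3), Lemma 0(a) and Poincaré's inequality,
$$\operatorname{tr}(\Omega(U-\mathbb EU))\prec\varepsilon^2,\qquad\operatorname{tr}((P-\mathbb EP)\mathcal T(\psi))\prec1. \tag{6.7}$$
Integrating against $\nu$, we obtain $\sup_\omega|\phi[U-\mathbb EU]|/f_0\prec\varepsilon^2$ and $\|H-\mathbb EH\|\prec b^{-2}$. Lemma 3 also gives $\|H\|\prec\varepsilon^{-2}$.

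**Step 2: a first equation.** For unit vectors $x,y$, integrate by parts in $x^\top y=x^\top XYy$:
$$x^\top y=\mathbb E\,x^\top HUy-\mathbb E\,\mathfrak c(Y,Yyx^\top).$$
The last term is $O(1/n)$ by Lemma 0(b). With Step 1, this gives $\|I-\mathbb EH\,\mathbb EU\|\lesssim1/n$. Combined with the upper bounds on $H$ and $U$, it shows that $\mathbb EU\asymp\varepsilon^2I$. Therefore $\Sigma=(T\,\mathbb EU)^{-1}$ satisfies
$$\Sigma\asymp I/b,\qquad\|\mathbb EH-T\Sigma\|\lesssim b^{-2}. \tag{6.8}$$

**Step 3: a second equation.** Let $g=w_\Sigma\psi$, which is bounded, and let $\mathsf B=\mathcal T(g)$. Integrate by parts in $\operatorname{tr}(P\mathsf B)=\operatorname{tr}(X\mathsf BY)$:
$$\mathbb E\operatorname{tr}(P\mathsf B)=\mathbb E\operatorname{tr}\big(P^\perp\mathcal T(\phi[U])\mathsf B\big)-\mathbb E\,\mathfrak c(\mathsf BY,Y).$$
We simplify the right-hand side in three steps.

- The last term is $O(d\varepsilon^2/b)=O(b)$, by Lemma 0(b).
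- Replacing $\mathcal T(\phi[U])\mathsf B$ by $\mathcal T(\phi[U]g)$ costs $O(\|P^\perp\mathsf K^{1/2}\|\operatorname{tr}U)\prec b$, by Lemma 0(c).
- Replacing $\phi[U]$ by $\phi[\mathbb EU]$ then costs $O_\prec(\varepsilon^2)\operatorname{tr}(\mathsf KP^\perp)\prec1$.

Since $(1+\phi[\mathbb EU])g=\psi$, we obtain
$$\mathbb E\operatorname{tr}(P\mathcal T(\psi))=\operatorname{tr}\mathcal T(\phi[\mathbb EU]g)+O(b)=\frac T{2\pi}\int(1-w_\Sigma)\psi+O(b). \tag{6.9}$$

**Step 4: stability.** Take $\psi=b^2s_\zeta$ in (6.9) and integrate against $\nu$. This gives $\|\mathbb EH-T\Phi(\Sigma)\|\lesssim1/b$. By (6.8), Lemma 1(b) applies with $u=O(1/T)$. It yields the bound on $\mathbb EU-\bar U$.

It also shows that replacing $w_\Sigma$ by $w$ in (6.9) costs $O(\int(1-w))=O(b)$. With (6.7), we get (6.5) and the first bound in (6.6).

The other two bounds follow from (6.5), applied to $b^2s_\zeta$ and to $b/(z+i\omega)$. Both functions are $O(p)$. ∎

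### 6.5 Proof of Theorem 1 (concentration around $\bar A$)

Let $x,y$ be unit vectors. Put $x'=(\bar A-A)^\top x$ and $v=Yy$. For deterministic $\varphi\in L^2$, consider
$$\int_0^T\varphi(t)\,x^\top(dX_t+\bar AX_tdt)=\int_0^T\varphi(t)\,x^\top dW_t+x'^\top X\varphi. \tag{6.10}$$
This is a Wiener integral. Write its integrand as $\mathsf R_x\varphi=x\varphi+\mathsf R'_x\varphi$. Then $\mathsf R_x^*\mathsf R_x=\mathcal T(\sigma_x)$, where
$$\sigma_x=|x^\top(\bar A+i\omega I)k|^2\lesssim p .$$

**Lemma 5.** *There is a random matrix $R$ with $\|R\|\prec\varepsilon^2$ such that, for all $x,y$,*
$$x^\top(\widehat A-\bar A)y=-\delta(\mathsf R_xYy)+x^\top Ry .$$

*Proof.* Since $Xv=y$,
$$x^\top(\widehat A-\bar A)y=-x^\top\Big(\int_0^TdW_tX_t^\top\Big)Uy-x'^\top Xv .$$

In the first term, apply $F\delta(u)=\delta(Fu)+\langle DF,u\rangle$, taking for $F$ the coordinates of $Uy$. The derivative of $X_r$ at time $t$ in direction $x$ is $e^{-(r-t)A}x\,\mathbf 1_{r>t}$. Using the formula for $\dot U$, the first term equals
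$$-\delta(xv)+x^\top\Pi Uy+\int_0^T\!\!\int_0^{T-\tau}(Ye^{-\tau A}x)(t)\,v(t+\tau)\,dt\,d\tau .$$
The double integral is at most $L^2\|U\|$ in absolute value.

In the second term, expand $v$ in an orthonormal basis and apply the same rule to its coefficients:
$$x'^\top Xv=\delta(\mathsf R_x'v)+\tilde{\mathbb E}\,x'^\top\tilde X\dot Yy=\delta(\mathsf R_x'v)+x'^\top HUy-\mathfrak c(Y,Yyx'^\top).$$
Uniformly in $x$ and $y$, the last term is $O(b\|\mathsf K^{1/2}Y\|^2)\prec1/T\le\varepsilon^2$.

What remains is $x^\top(\Pi-(\bar A-A)H)Uy$. By (2.2) and (6.6),
$$\|\Pi-(\bar A-A)H\|=\|(\Pi-T\bar\Pi)-(\bar A-A)(H-T\bar C)\|\prec1 .$$
Since $\|U\|\prec\varepsilon^2$, the lemma follows. ∎

The Skorokhod integral is centered, so $\mathbb E\widehat A-\bar A=\mathbb ER$. This proves the first claim of Theorem 1.

For the second claim, note that $\|\mathsf R_xv\|\lesssim\|\mathsf NY\|\prec\varepsilon$. By (6.3) and Lemma 0(a),
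$$\|D(\mathsf R_xv)\|^2\lesssim\tilde{\mathbb E}\|\mathsf N\dot Yy\|^2\lesssim\|\mathsf NP^\perp\mathsf K^{1/2}\|_F^2\|U\|^2+\|\mathsf NY\|_F^2\|\mathsf K^{1/2}Y\|^2\prec\varepsilon^2 .$$
Meyer's inequality gives $\delta(\mathsf R_xv)\prec\varepsilon$. ∎

### 6.6 Proof of Theorem 2 (quadratic risk)

Let $\Delta^{ij}=\delta(\mathsf R_{e_i}Ye_j)$ and $\mathsf Q=YY^*$. Lemma 3 gives $\operatorname{tr}(\mathsf{KQ})\prec1$ and $\|\mathsf{QK}^{1/2}\|\prec\varepsilon^2/b$.

**Step 1: the isometry.** With $v=Yy$,
$$\mathbb E\,\delta(\mathsf R_xv)^2=\mathbb E\langle v,\mathcal T(\sigma_x)v\rangle+\mathbb E\operatorname{tr}\mathsf J^2,\qquad\mathsf J=Dv\circ\mathsf R_x .$$
The cross-spectral density of $X$ and the noise in (6.10) is $kx+fx'$. By (6.1), it can be written as $\int t_\zeta(\omega)\,m(d\zeta)$, where $|t_\zeta|^2\le f_0p$ and the vector measure $m$ has total variation $O(1)$. The formula for $\dot Y$ then gives
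$$\mathsf J\varphi=\int\Big[\big(y^\top U\,m(d\zeta)\big)\,P^\perp\mathcal T(t_\zeta)\varphi-\langle v,\mathcal T(t_\zeta)\varphi\rangle\,Y\,m(d\zeta)\Big].$$
By (6.2),
$$|\operatorname{tr}\mathsf J^2|^{1/2}\le\|\mathsf{NJN}^{-1}\|_F\lesssim\|\mathsf NP^\perp\mathsf K^{1/2}\|_F\int|y^\top U\,m(d\zeta)|+\|\mathsf NY\|\|\mathsf K^{1/2}Y\| .$$
Square this and sum over $y=e_1,\dots,e_d$. By Minkowski's inequality, the sum is $\prec\varepsilon^{-2}\varepsilon^4+d\varepsilon^2/n\lesssim\varepsilon^2$. Now sum over $x=e_1,\dots,e_d$, using $\sum_i\sigma_{e_i}=d\sigma$:
$$\mathbb E\|\Delta\|_F^2=d\;\mathbb E\operatorname{tr}(\mathsf Q\mathcal T(\sigma))+O(d\varepsilon^2). \tag{6.11}$$

**Step 2: a second-order identity.** By (6.3), the derivative of $YU$ is
$$P^\perp\tilde X^*U^2-\mathsf Q\tilde X^*U-Y\tilde XYU-YU\tilde XY .$$
For deterministic $\mathsf B$ and $\Omega$ of norm $O(1)$, integration by parts yields
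$$\mathbb E\operatorname{tr}(X\mathsf BYU\Omega)=\mathbb E\operatorname{tr}\big(P^\perp\mathcal T(\phi[U^2\Omega])\mathsf B\big)-\mathbb E\operatorname{tr}\big(\mathsf Q\mathcal T(\phi[U\Omega])\mathsf B\big)+O(b\varepsilon^2). \tag{6.12}$$
The error comes from $\mathfrak c(\mathsf BY,YU\Omega)$ and $\mathfrak c(\mathsf BYU,Y\Omega)$. Both are $\prec d\varepsilon^4/b\le b\varepsilon^2$.

First take $\Omega=I$ and $\mathsf B=\mathcal T(w\psi)$, with $|\psi|\lesssim p$. The left-hand side is $\mathbb E\operatorname{tr}(\mathsf{QB})$. Each of the following replacements costs $O(b\varepsilon^2)$.

- Merge the products of two operators $\mathcal T$ by Lemma 0(c), using $\operatorname{tr}U^2\prec b^2\varepsilon^2$ and $\operatorname{tr}U\prec b^2$.
- In the second term, replace $\phi[U]$ by $\phi[\bar U]=1/w-1$, using (6.1) and (6.6).
- In the first term, write $\phi[U^2]=\int s_\zeta\operatorname{tr}(U^2\nu(d\zeta))$ and apply (6.5) to $b^2s_\zeta w\psi$.

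With $S=\mathbb EU^2$, the result is
$$\mathbb E\operatorname{tr}(\mathsf Q\mathcal T(\psi))=\frac T{2\pi}\int w^2\psi\,\phi[S]+O(b\varepsilon^2). \tag{6.13}$$

Next take $\mathsf B=I$ and $\Omega=\bar CV$ in (6.12). The first term on the right equals $\mathbb E\operatorname{tr}(U^2\Omega H)$, and $\bar U\Omega=V/T$. By (6.6),
$$\frac{\operatorname{tr}V}T=T\operatorname{tr}(S\bar CV\bar C)-\mathbb E\operatorname{tr}\big(\mathsf Q\mathcal T(\phi[V]/T)\big)+O(b\varepsilon^2).$$
Since $\phi[V]/T\lesssim p$, we can apply (6.13), then (2.3), then (6.13) again:
$$\frac{\operatorname{tr}V}T=\frac T{2\pi}\int w^2\sigma\,\phi[S]+O(b\varepsilon^2)=\mathbb E\operatorname{tr}(\mathsf Q\mathcal T(\sigma))+O(b\varepsilon^2).$$

**Step 3: conclusion.** With (6.11), we have $\mathbb E\|\Delta\|_F^2=\kappa\operatorname{tr}V+O(db\varepsilon^2)$. By Lemma 1(c), $\kappa\operatorname{tr}V\asymp d^2\varepsilon^2$.

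Now $\widehat A-\bar A=R-\Delta$, with $\|R\|_F\prec\sqrt d\,\varepsilon^2$ and $\sqrt d\,\varepsilon\le b$. Hence
$$\mathbb E\|\widehat A-\bar A\|_F^2=\kappa\operatorname{tr}V+O(db\varepsilon^2).$$
By Theorem 1 and Lemma 1(a), the cross term $\operatorname{tr}((\bar A-A)^\top(\mathbb E\widehat A-\bar A))$ is also $O(db\varepsilon^2)$. The relative error in both formulas is therefore $O(b/d)=O(d^{-1}+T^{-1})$. ∎

### 6.7 Proof of Theorem 3 and its corollaries (explicit forms)

*Proof of Theorem 3.* For bounded $\kappa$ the claims follow from Lemma 1, so we assume that $\kappa$ is large. The Neumann series of $k$ for $|\omega|\ge2L$, together with $f(-\omega)=\overline{f(\omega)}$, gives for all $\omega$
$$\operatorname{Re}f=f_0I+O(f_0^2),\qquad\omega\operatorname{Im}f=f_0(A-A^\top)+O(f_0^2). \tag{6.14}$$

Put $\tau^2=T^{-1}\operatorname{tr}\bar C^{-1}\asymp\kappa^2$ and $\tilde f=\phi[\bar C^{-1}]/\operatorname{tr}\bar C^{-1}$. Then $\tilde f\asymp f_0$ and $1/\tilde f=\omega^2+O(1)$. Hence
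$$w\tilde f=\frac1{\tau^2+1/\tilde f}=\frac{1+O(\kappa^{-2})}{\tau^2+\omega^2}. \tag{6.15}$$
Let $\tilde M=\frac1\pi\int(I-\operatorname{Re}f/\tilde f)$, whose integrand is $O(f_0)$. Insert (6.15) in (2.1):
$$\bar C=\frac I{2\tau}-\frac{\tilde M}{2\tau^2}+O(\kappa^{-3}),\qquad\text{so}\qquad\bar C^{-1}=2\tau I+2\tilde M+O(1/\kappa).$$

The matrix $\operatorname{Re}f-\bar fI$ has zero trace and norm $O(f_0^2)$. Since $\bar C^{-1}$ is scalar up to $O(1)$, we get $\tilde f-\bar f=O(f_0^2/\kappa)$. Thus $\tilde M$ differs from the symmetric part of $M$ by $O(1/\kappa)$. That part has zero trace. Taking traces gives $\tau^2=2\kappa\tau+O(1)$, that is, $\tau=2\kappa+O(1/\kappa)$.

The real part of $(A+i\omega I)f=k^*$ reads $A\operatorname{Re}f=\operatorname{Re}k^*+\omega\operatorname{Im}f$. By (6.1), $\frac1\pi\int\operatorname{Re}k=I$. Therefore
$$\bar A\bar C=A\bar C+\bar\Pi=\frac I2+\frac1{2\pi}\int w\,\omega\operatorname{Im}f=\frac I2+\frac{A-A^\top}{2\tau}+O(\kappa^{-2}).$$
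Multiplying by $\bar C^{-1}$ gives $\bar A=2\kappa I+M+O(1/\kappa)$.

It follows that $\sigma=(\tau^2+\omega^2)\bar f\,(1+O(1/\kappa))$, so $w\sigma=1+O(1/\kappa)$. Substitute $8\kappa I$ for $V$ in (2.3). Up to $O(\kappa^{-2})$, the left-hand side is $I/(2\kappa)$, and the right-hand side is
$$\bar C+\frac{8\kappa^2}{2\pi}\int\frac{d\omega}{(\tau^2+\omega^2)^2}\,I=\frac I{4\kappa}+\frac I{4\kappa}+O(\kappa^{-2}).$$
Lemma 1(c) now gives $V=8\kappa I+O(1)$. ∎

*Proof of Corollary 1.* By Theorem 3, $\|\bar A-A\|_F^2\sim4\kappa^2d$ and $\kappa\operatorname{tr}V\sim8\kappa^2d$. Theorem 2 gives the risk. If $d\le T^{2-\rho}$, then $\varepsilon$ is at most a negative power of $T$. Apply Theorem 1 with $q$ large, Markov's inequality and a union bound over the $d^2$ entries. ∎

*Proof of Corollary 2.* By (H1), $a\asymp1$. Let $k_a=(a+i\omega)^{-1}$ and $f_a=|k_a|^2$. We have
$$k=k_aI-k_aEk=k_aI-k_a^2E+k_a^2E^2k .$$
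Since $\operatorname{tr}E=0$, this gives
$$\|f-f_aI\|_F^2\lesssim d\eta f_0^3,\qquad|\bar f-f_a|\lesssim\eta f_0^2. \tag{6.16}$$

Since $\beta^2=a^2+2\kappa\beta$, the weight $w_a=(1+2\kappa\beta f_a)^{-1}$ satisfies
$$w_af_a=\frac1{\omega^2+\beta^2},\qquad1-w_a=\frac{2\kappa\beta}{\omega^2+\beta^2},\qquad\frac1{2\pi}\int(1-w_a)k=\kappa(A+\beta I)^{-1}.$$
The Lyapunov equation gives $f=kC_\infty+C_\infty k^*$. Hence $\frac1{2\pi}\int w_af=C_\beta$.

*Part 1.* By (6.16), $2\beta C_\beta=I+F$, where $I+F\asymp I$ and $\|F\|_F^2+|\operatorname{tr}F|\lesssim d\eta$. Expanding $(I+F)^{-1}=I-F+F^2(I+F)^{-1}$, we get
$$T^{-1}\phi[C_\beta^{-1}]=2\kappa\beta f_a\,(1+O(\eta)).$$
So Lemma 1(b) applies to $C_\beta$ with $u=O(\eta)$, and (2.2) gives the first formula.

For the second formula, expand $f=f_a(I-k_aE-\overline{k_a}E^\top)+O(f_0\|E\|^2)$. This gives
$$C_\beta^{-1}=2\beta I+\frac{2\beta}{a+\beta}(E+E^\top)+O(\|E\|^2).$$
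Multiply by $\kappa(A^\top+\beta I)^{-1}$. The terms in $E^\top$ cancel, which leaves $(\beta-a)I+\frac{\beta-a}{\beta+a}E+O(\|E\|^2)$. Conclude with $\eta\le\|E\|^2$.

*Part 2.* Here $w=w_a$, $\bar C=I/(2\beta)$, $\bar A=\beta I$ and $\sigma=1/w$. For scalar $V$, Equation (2.3) reads
$$\frac V{4\beta^2}=\frac I{2\beta}+\frac{\kappa V}{4\beta^3}.$$
Its solution is $V=2\beta^2(\beta-\kappa)^{-1}I$.

*Part 3.* By (6.16), replacing $\bar f$ by $f_a$ in (3.1) costs $O(\eta)$. We have $\omega^2\operatorname{Re}k=A-A^2\operatorname{Re}k$. With the Lyapunov equation, this gives
$$\frac1\pi\int(I-\omega^2\operatorname{Re}f)=A^2C_\infty+C_\infty(A^\top)^2,\qquad A-A^\top=A^2C_\infty-C_\infty(A^\top)^2 .$$
Also $\frac1\pi\int\operatorname{Re}f=2C_\infty$. Hence $M=M_a+O(\eta)$.

The Lyapunov equation further gives
$$AM_a+M_aA^\top=2(A^2-a^2I),\qquad M_a-M_a^\top=2(A-A^\top).$$
Together these imply $(2A-M_a)^2=M_aM_a^\top+4a^2I$. Finally, $2A-M_a=2AC_\infty A^\top+2a^2C_\infty$ is positive definite, so it is the positive square root. ∎

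### 6.8 Proof of Theorem 4 (Adaptive Lasso)

Let $\xi=\frac1T\int_0^TdW_tX_t^\top$. The entries of $\xi$ and of $\widehat C_T-C_\infty$ lie in the second Wiener chaos and have variance $O(1/T)$. They are therefore $\prec T^{-1/2}$. Also $C_\infty\asymp I$.

The objective is strictly convex and separates over rows. Fix a row $i$ with true support $S$. Write $\xi_j=\xi^{ij}$ and $\pi_j=|\widehat A^{ij}|^{-\gamma}$. Consider a candidate row with support $S$, sign vector $s$ and error $h$. It is the minimizer if and only if the gradient $g=\xi+\widehat C_Th$ satisfies
$$g_j=-\lambda\pi_js_j\quad(j\in S),\qquad|g_j|\le\lambda\pi_j\quad(j\notin S). \tag{6.17}$$

*Part 1.* Theorem 1, Lemma 1(a) and a union bound give $\max_{i,j}|\widehat A^{ij}-A^{ij}|\to0$ in probability. So the weights are uniformly bounded on the support and tend uniformly to infinity outside it. In the same way, all entries of $\xi$ and $\widehat C_T-C_\infty$ are uniformly $o_{\mathbb P}(\lambda)$.

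Solve the equalities in (6.17) with the true signs. Uniformly over rows, $h$ and all the $g_j$ are $O_{\mathbb P}(\lambda)$. With probability tending to one, the signs are preserved and the inequalities in (6.17) hold.

*Part 2.* Assumption (H1) holds with a numerical $L$. We have $a=1$, $E^2=0$ and $\eta\to0$. Hence
$$C_\infty=\tfrac12I-\tfrac14(E+E^\top)+\tfrac14EE^\top,\qquad M_a=4EC_\infty=2E-EE^\top .$$

Consider the first row of a block, so that $S=\{1,3\}$. By Theorems 1 and 3 and Corollary 2, in probability
$$\pi_1\to0,\qquad\pi_2\to3^{-\gamma},\qquad\pi_3\to2^{-\gamma}.$$
Moreover $\theta=((\widehat C_T)_{SS})^{-1}(\widehat C_T)_{S2}\to(3/5,-6/5)$.

Let $Z=\xi_2-\theta^\top\xi_S$. By the martingale central limit theorem, $\sqrt TZ$ has a non-degenerate centered Gaussian limit.

Suppose that some $\lambda$ gives the right support. Then $h$ is supported on $S$, so $Z=g_2-\theta^\top g_S$. By (6.17),
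$$\Big|\frac Z\lambda+\frac65\,2^{-\gamma}s_3\Big|\le3^{-\gamma}+o_{\mathbb P}(1),$$
where the error term does not depend on $\lambda$.

Since $\frac652^{-\gamma}>3^{-\gamma}$, we get $\lambda=O_{\mathbb P}(T^{-1/2})$ and $\operatorname{sign}Z=-s_3$. The first fact and (6.17) give $h=o_{\mathbb P}(1)$, hence $s_3=1$. So outside an event of vanishing probability, support recovery forces $Z<0$.

The variables $Z$ of different blocks are independent. For every fixed $m$, the probability of recovery is therefore at most $2^{-m}+o(1)$. ∎

## References

[AHT99] K. Abadir, K. Hadri, E. Tzavalis. The influence of VAR dimensions on estimator biases. *Econometrica* 67, 1999.

[BG22] A. Bykhovskaya, V. Gorin. Cointegration in large VARs. *Ann. Statist.* 50, 2022.

[CHM+26] M. Costa, K. Hoshisashi, F. Morone, T. Rogers, P. Barucca. Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644.

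[CMP20] G. Ciołek, D. Marushkevych, M. Podolskij. On Dantzig and Lasso estimators of the drift in a high dimensional Ornstein-Uhlenbeck model. *Electron. J. Stat.* 14, 2020.

[DJ26] N. Dexheimer, N. Jeszka. Sparse estimation for high-dimensional Lévy-driven Ornstein-Uhlenbeck processes from discrete observations. arXiv:2603.06176.

[DS24] N. Dexheimer, C. Strauch. On Lasso and Slope drift estimators for Lévy-driven Ornstein-Uhlenbeck processes. *Bernoulli* 30, 2024.

[GM17] S. Gaïffas, G. Matulewicz. Sparse inference of the drift of a high-dimensional Ornstein-Uhlenbeck process. arXiv:1707.03010.

[HKN+21] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.* 374, 2021.

[LAP15] H. Liu, A. Aue, D. Paul. On the Marčenko-Pastur law for linear time series. *Ann. Statist.* 43, 2015.

[LT26] S. Lahiry, D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.

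[NP88] D. Nicholls, A. Pope. Bias in the estimation of multivariate autoregressions. *Austral. J. Statist.* 30A, 1988.

[Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[OW18] A. Onatski, C. Wang. Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86, 2018.

[PS11] L. Pastur, M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.

[SC19] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.

[SMT+18] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[SR19] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[WCDS12] S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inform. Theory* 58, 2012.

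[Yu12] J. Yu. Bias in the estimation of the mean reversion parameter in continuous time models. *J. Econometrics* 169, 2012.

[Zou06] H. Zou. The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 2006.

[ZT26] Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.

[ZY06] P. Zhao, B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.
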